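# A SHORT CONVERGENCE PROOF FOR THE AVERAGED SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu and Resmerita proved convergence of two averaged subgradient methods in finite dimension. One treats solvable convex programs with finitely many constraints whose feasible set has nonempty interior. The other treats constant sum games that have a Nash equilibrium, solid bounded convex strategy sets, and continuous payoffs convex in the opponents' strategies. This note proves both theorems, under the original hypotheses, by one short argument. The subgradient inequality is used twice: at a solution, and at the point reached by taking a step in reverse. No bound on subgradients is needed.

**Keywords:** Convex program, Nash equilibrium, Subgradient step, Fejér monotone sequence.

**Mathematics Subject Classifications:** 90C25, 65K05, 91A10

## 1. Introduction

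This note concerns the two algorithms of Butnariu and Resmerita [4]. The first, the *averaged subgradient method for optimization* (ASMO), applies to the problem

$$\text{minimize } f(x)\quad\text{over}\quad S=\{x\in\mathbb R^n: f_i(x)\le 0,\ i\in I\}. \tag{1.1}$$

Here $I$ is finite and nonempty, $f$ and the $f_i$ are convex functions from $\mathbb R^n$ to $\mathbb R$, and:

(i) The minimum in (1.1) is attained;

(ii) $S$ has an interior point.

The second, the *averaged subgradient method for equilibria* (ASME), applies to a game $\mathbb G=(W_1,\dots,W_n;F_1,\dots,F_n)$. Write a point of $\mathbb R^m=\prod_i\mathbb R^{r(i)}$ as $x=(x^1,\dots,x^n)$, let $(y^i,x^{-i})$ be $x$ with its $i$-th block replaced by $y^i$, and put $W=\prod_i W_i$. The hypotheses are:

(iii) Each $W_i=\{v\in\mathbb R^{r(i)}: g_{i,j}(v)\le0,\ j\in J_i\}$ is bounded and solid (it has an interior point), with $J_i$ finite and $g_{i,j}:\mathbb R^{r(i)}\to\mathbb R$ convex;

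(iv) Each $F_i:\mathbb R^m\to\mathbb R$ is continuous, and $x\mapsto F_i(y^i,x^{-i})$ is convex for every $y^i\in W_i$;

(v) $\sum_iF_i$ is constant on $\mathbb R^m$;

(vi) There is a Nash equilibrium, that is, a point $\bar x\in W$ with $F_i(y^i,\bar x^{-i})\le F_i(\bar x)$ for all $i$ and all $y^i\in W_i$.

Both algorithms average Polyak's step [11]. For a violated convex inequality $g(x)\le0$ and a subgradient $\gamma\in\partial g(x)$, this step moves $x$ to $x-u$, where $u=g(x)\gamma/\|\gamma\|^2$. Censor and Lent [5] applied such steps cyclically to finite systems, and Dos Santos [7] applied them in parallel. Integral averages over infinite systems go back to the expected-projection methods (see [2]) and their outer version [3]. Randomized relatives are studied in [6] and [9].

A convergence proof for such a method must show that small steps force small violations. The usual argument writes $g(x)=\|\gamma\|\,\|u\|$ and bounds $\|\gamma\|$. For a single function this is done in [1, Lemma 5.1]. For an infinite family, a bound uniform in the index is assumed in [9, Assumption 2] and is derived in [4]. The proof in [4] also extracts an almost everywhere convergent subsequence from an $L^2$-convergent one, and it imports the integrability of a family of projections from earlier papers.

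The proof below avoids these three ingredients. Its key observation is that *the reversed step at least doubles the violation*:

$$g(x+u)\ \ge\ g(x)+\langle\gamma,u\rangle\ =\ 2g(x). \tag{1.2}$$

If $x\to x^*$ and $u\to0$, this gives $g(x^*)\ge2g(x^*)$, so $g(x^*)\le0$. The observation can be applied to one inequality at a time, because summing the descent estimate under the integral sign shows that almost every individual step tends to zero.

The reduction of both problems to systems of inequalities indexed by a probability space is taken from [4]. The descent estimate is Polyak's (see [11] and [1, Fact 2.1]), and both the summation under the integral and the closing Fejér argument are standard. Inequality (1.2) is a variant of the textbook way of bounding a subgradient, which evaluates $g$ at a fixed distance in the direction $\gamma$. I have not seen it used in place of that bound.

Three facts from convex analysis are used. A convex function $\mathbb R^d\to\mathbb R$ is continuous, it has a subgradient at every point, and the interior of a solid convex set is dense in that set [12, Corollary 10.1.1, Theorems 23.4 and 6.3]. Throughout, $t^+=\max\{0,t\}$.

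## 2. Convergence analysis of the method for optimization

ASMO is the following procedure.

**Step 0:** Take $x^0\in\mathbb R^n$, weights $p_i>0$ with $\sum_{i\in I}p_i=1$, and a continuous $\varphi:\mathbb R^n\to(0,\infty)$ with $\rho=\int_S\varphi(y)\,dy\in(0,\infty)$. Let $\mu_\varphi$ be the probability measure on $S$ with Lebesgue density $\varphi/\rho$.

**Step (k+1):** Take $\gamma^k\in\partial f(x^k)$ and, for each $i$ in $I_k=\{i\in I:f_i(x^k)>0\}$, take $\gamma^{k,i}\in\partial f_i(x^k)$. Set

$$\theta_k=\frac1{\|\gamma^k\|^2}\int_S\big(f(x^k)-f(y)\big)^+d\mu_\varphi(y),\qquad \theta_{k,i}=\frac{f_i(x^k)}{\|\gamma^{k,i}\|^2},$$

with $\theta_k=0$ if $\gamma^k=0$, and

$$x^{k+1}=x^k-\frac12\sum_{i\in I_k}p_i\theta_{k,i}\gamma^{k,i}-\frac12\theta_k\gamma^k. \tag{2.1}$$

**Theorem 1** ([4, Theorem 1]). *Assume (i) and (ii). From every $x^0\in\mathbb R^n$, and for every choice of subgradients, ASMO produces a well defined sequence that converges to a solution of (1.1).*

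**Proof:** The argument is contained in the following statement, which Section 3 also uses.

**Claim.** *Let $(\Omega,\mu)$ be a probability space, and let $G:\Omega\times\mathbb R^d\to\mathbb R$ be measurable in its first variable and convex in its second. Suppose that*

$$Z=\{z\in\mathbb R^d: G(\omega,z)\le0\ \text{ for almost every }\omega\}$$

*is nonempty. Start from any $x^0$. Given $x^k$, take any measurable $\Gamma_k$ with $\Gamma_k(\omega)\in\partial G(\omega,\cdot)(x^k)$ for all $\omega$, and put*

$$u_k(\omega)=\frac{G(\omega,x^k)^+}{\|\Gamma_k(\omega)\|^2}\,\Gamma_k(\omega),\qquad x^{k+1}=x^k-\int_\Omega u_k\,d\mu, \tag{2.2}$$

*where the quotient is read as $0$ if $\Gamma_k(\omega)=0$. Then all these integrals exist, and $x^k$ converges to a point of $Z$.*

To prove the Claim, fix $z\in Z$ and any $\omega$ with $G(\omega,z)\le0$. Write $g=G(\omega,\cdot)$, $\gamma=\Gamma_k(\omega)$ and $u=u_k(\omega)=\lambda\gamma$, where $\lambda\ge0$ is the quotient in (2.2). Then $\lambda g(x^k)=\|u\|^2$. Also $\langle\gamma,u\rangle\ge g(x^k)$. Indeed, if $\gamma\ne0$ the left side equals $g(x^k)^+$, and if $\gamma=0$ then $x^k$ minimizes $g$, so $g(x^k)\le g(z)\le0$. The subgradient inequality at the two points $z$ and $x^k+u$ now gives

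$$\langle u,x^k-z\rangle\ \ge\ \lambda\big(g(x^k)-g(z)\big)\ \ge\ \|u\|^2, \tag{2.3}$$

$$g(x^k+u)\ \ge\ g(x^k)+\langle\gamma,u\rangle\ \ge\ 2g(x^k). \tag{2.4}$$

By (2.3), the measurable function $u_k$ satisfies $\|u_k\|\le\|x^k-z\|$ almost everywhere, so $x^{k+1}$ exists. Expand $\|x^k-z-\int u_k\,d\mu\|^2$ and use (2.3) together with $\|\int u_k\,d\mu\|^2\le\int\|u_k\|^2d\mu$. This yields

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\int_\Omega\|u_k\|^2\,d\mu\qquad(z\in Z). \tag{2.5}$$

Hence $\{x^k\}$ is bounded, and some subsequence converges to a point $x^*$. Summing (2.5) and using monotone convergence,

$$\int_\Omega\sum_{k=0}^\infty\|u_k\|^2\,d\mu\le\|x^0-z\|^2<\infty,$$

so $u_k(\omega)\to0$ for almost every $\omega$. Passing to the limit in (2.4) along the subsequence, continuity of $G(\omega,\cdot)$ gives $G(\omega,x^*)\ge2G(\omega,x^*)$ for almost every $\omega$. Thus $x^*\in Z$. By (2.5) with $z=x^*$, the distances $\|x^k-x^*\|$ are nonincreasing. Since they tend to zero along a subsequence, $x^k\to x^*$. The Claim is proved.

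It remains to recognize ASMO as an instance of (2.2). Its coefficients exist: $\gamma^{k,i}\neq0$ for $i\in I_k$ because $f_i\le0$ on $S\ne\emptyset$, so that $x^k$ does not minimize $f_i$, and the integrand in $\theta_k$ is at most $(f(x^k)-\min_Sf)^+$.

Let $\Omega$ be the disjoint union of $I$ and $S$. Let $\mu$ give mass $p_i/2$ to each $i\in I$ and equal $\mu_\varphi/2$ on $S$. Put

$$G(i,x)=f_i(x)\quad(i\in I),\qquad G(y,x)=f(x)-f(y)\quad(y\in S).$$

Take $\Gamma_k=\gamma^k$ on $S$ and $\Gamma_k(i)=\gamma^{k,i}$ for $i\in I_k$. For $i\notin I_k$ take any subgradient, since $u_k(i)=0$ in any case. Then (2.2) is exactly (2.1).

A point $z$ lies in $Z$ if and only if $z\in S$ and $f(z)\le f(y)$ for $\mu_\varphi$-almost every $y\in S$. Since $\varphi>0$ and the interior of $S$ is dense in $S$, every set of full $\mu_\varphi$-measure is dense in $S$. By continuity of $f$, "almost every" may therefore be replaced by "every". So $Z$ is the solution set of (1.1). It is nonempty by (i), and the Claim applies. $\square$

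## 3. Convergence analysis of the method for Nash equilibria

ASME is built on the Nikaido–Isoda function [10]

$$F(y,x)=\sum_{i=1}^n\big[F_i(y^i,x^{-i})-F_i(x)\big],\qquad y\in W,\ x\in\mathbb R^m.$$

By (iv) and (v), $F$ is continuous and is convex in $x$. A point $x\in W$ is a Nash equilibrium if and only if

$$F(y,x)\le0\quad\text{for all }y\in W. \tag{3.1}$$

For one direction, add the $n$ equilibrium inequalities. For the other, take $y=(y^i,x^{-i})$.

**Step 0:** Let $M=\{(i,j):1\le i\le n,\ j\in J_i\}$. Take $z^0\in\mathbb R^m$, weights $p_{ij}>0$ with $\sum_Mp_{ij}=1$, and a continuous $\varphi:\mathbb R^m\to(0,\infty)$. Let $\xi_\varphi$ be the probability measure on $W$ with Lebesgue density proportional to $\varphi$.

**Step (k+1):** Take a measurable selector $\Gamma_k(y)\in\partial F(y,\cdot)(z^k)$, $y\in W$. (One always exists; see the Appendix.) For each $(i,j)$ in $M_k=\{(i,j)\in M:g_{i,j}(z^{k,i})>0\}$, take a subgradient of $g_{i,j}$ at the block $z^{k,i}$, and pad it with zeros in the other blocks to obtain $\Gamma_k(i,j)\in\mathbb R^m$. Set

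$$z^{k+1}=z^k-\frac12\sum_{(i,j)\in M_k}p_{ij}\frac{g_{i,j}(z^{k,i})}{\|\Gamma_k(i,j)\|^2}\Gamma_k(i,j)-\frac12\int_W\frac{F(y,z^k)^+}{\|\Gamma_k(y)\|^2}\Gamma_k(y)\,d\xi_\varphi(y), \tag{3.2}$$

where the integrand is $0$ wherever $F(y,z^k)\le0$.

**Theorem 2** ([4, Theorem 2]). *Assume (iii)–(vi). From every $z^0\in\mathbb R^m$, and for every choice of subgradients and measurable selectors, ASME produces a well defined sequence that converges to a Nash equilibrium of $\mathbb G$.*

**Proof:** Let $\Omega$ be the disjoint union of $M$ and $W$. Let $\mu$ give mass $p_{ij}/2$ to each $(i,j)\in M$ and equal $\xi_\varphi/2$ on $W$. Put

$$G((i,j),x)=g_{i,j}(x^i)\quad((i,j)\in M),\qquad G(y,x)=F(y,x)\quad(y\in W).$$

Every set of full $\xi_\varphi$-measure is dense in the solid convex set $W$, and $F(\cdot,x)$ is continuous. So $Z$ consists of the points of $W$ satisfying (3.1), that is, of the Nash equilibria. It is nonempty by (vi).

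At an equilibrium, $G(\omega,\cdot)$ is nonpositive for every $\omega$. Hence a subgradient of $G(\omega,\cdot)$ cannot vanish where this function is positive, and (3.2) involves no division by zero. Extend $\Gamma_k$ to $M\setminus M_k$ by arbitrary subgradients. Then (3.2) is (2.2) with $z^k$ in place of $x^k$, and the Claim applies. $\square$

## 4. Comments on the hypotheses and the rate

(a) Condition (ii) and the form of $\mu_\varphi$ were used only to obtain a probability measure whose sets of full measure are dense in $S$. Theorem 1 therefore holds without (ii) if $\mu_\varphi$ is replaced by any Borel probability measure with support $S$.

(b) Boundedness of the sets $W_i$ was used only to normalize $\xi_\varphi$. Theorem 2 holds without it whenever $\int_W\varphi(y)\,dy<\infty$.

(c) The experiments in [4, Section 4] suggested that ASMO converges geometrically. Conditions (i) and (ii) do not imply this. Take $n=1$, $f(x)=|x|$, the single constraint $|x|-1\le0$, $\varphi\equiv1$ and $x^0=1$. For $0<x^k\le1$ one finds $\theta_k=(x^k)^2/2$, so $x^{k+1}=x^k-(x^k)^2/4$. Thus $x^k\to0$ while $x^{k+1}/x^k\to1$.

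## 5. Appendix: A measurable selector of subgradients

Theorem 1 does not use this section. It shows that the selector required by ASME exists. This also follows from general selection theorems such as [8], but a direct proof is short.

**Proposition.** *Let $W\subseteq\mathbb R^m$, and let $F:W\times\mathbb R^m\to\mathbb R$ be continuous in its first variable and convex in its second. Fix $x\in\mathbb R^m$, and let $\Gamma(y)$ be the unique element of least norm in the nonempty closed convex set $D(y)=\partial F(y,\cdot)(x)$. Then $\Gamma$ is Borel measurable.*

**Proof:** For a closed set $K\subseteq\mathbb R^m$ put $\nu_K(y)=\inf\{\|\gamma\|:\gamma\in D(y)\cap K\}$. This infimum is attained when it is finite.

Suppose that $y_l\to y$ in $W$ and $\nu_K(y_l)\le r<\infty$. Choose $\gamma_l\in D(y_l)\cap K$ with $\|\gamma_l\|\le r$, and let $\gamma$ be an accumulation point of $\{\gamma_l\}$. For each $w\in\mathbb R^m$, the inequality $F(y_l,w)\ge F(y_l,x)+\langle\gamma_l,w-x\rangle$ passes to the limit. So $\gamma\in D(y)\cap K$ and $\nu_K(y)\le r$. Thus $\nu_K$ has closed sublevel sets and is Borel.

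By uniqueness of the element of least norm, $\Gamma^{-1}(K)=\{y:\nu_K(y)=\nu_{\mathbb R^m}(y)\}$, which is a Borel set. $\square$

## References

[1] H.H. Bauschke, C. Wang, X. Wang and J. Xu (2014). On subgradient projectors, arXiv:1403.7135.

[2] D. Butnariu and S.D. Flåm (1995). Strong convergence of expected-projection methods in Hilbert spaces, *Numerical Functional Analysis and Optimization*, **16**, 601–636.

[3] D. Butnariu and E. Resmerita (2001). The outer Bregman projection method for stochastic feasibility problems in Banach spaces, 69–86, in *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications* (D. Butnariu, Y. Censor and S. Reich, eds.), Elsevier, Amsterdam.

[4] D. Butnariu and E. Resmerita (2002). Averaged subgradient methods for constrained convex optimization and Nash equilibria computation, *Optimization*, **51**, 863–888.

[5] Y. Censor and A. Lent (1982). Cyclic subgradient projections, *Mathematical Programming*, **24**, 233–235.

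[6] P.L. Combettes and J.I. Madariaga (2025). A geometric framework for stochastic iterations, arXiv:2504.02761.

[7] L.T. Dos Santos (1987). A parallel subgradient projections method for the convex feasibility problem, *Journal of Computational and Applied Mathematics*, **18**, 307–320.

[8] K. Kuratowski and C. Ryll-Nardzewski (1965). A general theorem on selectors, *Bulletin de l'Académie Polonaise des Sciences*, **13**, 397–403.

[9] I. Necoara and A. Nedić (2019). Minibatch stochastic subgradient-based projection algorithms for solving convex inequalities, arXiv:1909.11924.

[10] H. Nikaido and K. Isoda (1955). Note on noncooperative convex games, *Pacific Journal of Mathematics*, **5**, 807–815.

[11] B.T. Polyak (1969). Minimization of unsmooth functionals, *USSR Computational Mathematics and Mathematical Physics*, **9**(3), 14–29.

[12] R.T. Rockafellar (1970). *Convex Analysis*, Princeton University Press, Princeton.
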